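# Dimension-Uniform Rates of Best N Term Approximation for Tensor Product Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best $N$ term approximation by tensor product wavelets converges for elliptic model problems at rates independent of the dimension $d$. We ask which rates remain if the constants, too, must be independent of $d$. Consider a separable operator with identical factors, such as the Dirichlet Laplacian on $(0,1)^d$, and data $g\otimes\cdots\otimes g$, where $g$ is not an eigenfunction and has smoothness $s$ relative to the operator. For $N\le e^{cd}$ with small $c$, the critical rate is
$$\tfrac12\min\{1,(s-1)_+\}.$$
Smaller rates hold with bounded constants in one orthonormal basis. Larger rates have exponentially large constants for all products of uniformly stable Riesz bases, even if these are chosen anew for every $d$ and $N$. For $-\Delta u=1$, every fixed conforming Riesz basis suffers from the curse of dimension, while the best bases depending on $d$ need quasi-polynomially many terms. For smooth nonseparable operators with local couplings, and smooth compactly supported data $g\otimes\cdots\otimes g$ that are not approximate eigenfunctions, the critical rate for $N$ polynomial in $d$ is $\frac12$.

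*AMS classification:* 41A25, 41A63, 65N15.

*Key words and phrases:* Best $N$ term approximation, Sparse grids, Curse of dimension, Saturation.

## 1. Introduction

This paper studies how the error of best $N$ term approximation in tensor product bases depends on the dimension $d$, when the approximated function solves an elliptic problem on the cube.

For a given basis, let $\sigma_N(u)$ be the distance from $u$ to the linear combinations of at most $N$ basis functions. This is the benchmark for adaptive sparse grid methods [2]. Nitsche [15] described the corresponding approximation spaces in $L_2$ and $H^1$ by tensor products of univariate Besov spaces; see also [11], [16]. In dimensions two and three these spaces contain the elliptic singularities. Dauge and Stevenson [6] proved the required regularity for Poisson's equation on the cube in every dimension, and [4] treats more general domains. The outcome is an estimate
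$$\sigma_N(u)\le C(d)\,N^{-\alpha}\|u\|,\tag{1}$$
where $\alpha$ is limited only by the order of the wavelets. In this sense sparse grids are said to overcome the curse of dimension.

The value of (1) in high dimensions depends on $C(d)$, which these results do not control. Dijkema, Schwab, and Stevenson [8] gave an adaptive method that matches $\sigma_N(u)$ up to a factor independent of $d$. Their experiments with a constant right-hand side suggest, however, that $C(d)$ grows exponentially. One would like to know whether this is so, whether a better basis helps, and whether any rate holds uniformly in $d$. We answer these questions for relative errors in $L_2$ and in the energy norm.

For separable operators with identical factors and data $g\otimes\cdots\otimes g$, Theorem 1 gives a direct, an inverse, and a saturation statement. If $g$ is not an eigenfunction and has smoothness $s$ in the scale of the operator, the threshold is $\alpha^*=\frac12\min\{1,(s-1)_+\}$. Below it, (1) holds in a suitable basis with a bounded constant for $N\le e^{cd}$. Above it, $C(d)$ is exponentially large. The lower bound allows arbitrary index sets and univariate Riesz bases of bounded condition, which may depend on the direction, on $d$, and on $N$. For hierarchical index sets it allows arbitrary univariate functions. Thus no smoothness of $g$ and no order of the wavelets gives a uniform rate beyond the Monte Carlo rate $\frac12$.

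For $-\Delta u=1$ with zero boundary values, we prove that every fixed conforming Riesz basis needs exponentially many terms for any fixed relative error below one (Theorem 3). This is a defect of fixed bases. With the best stable bases depending on $d$, the number $n$ of terms needed for relative error $e^{-k}$ satisfies
$$\log n\sim k\log(d/k),\qquad C\le k\le cd$$
(Theorem 2). So the curse can be removed, but a bound polynomial in $d$ and the reciprocal error is impossible.

The barrier $\frac12$ does not depend on separability. Theorem 4 establishes it, with matching bounds for $N$ polynomial in $d$, for smooth coercive operators in which each variable is coupled to boundedly many others. The data there are smooth compactly supported tensor powers that are not approximate eigenfunctions. For the same operators and suitable orthonormal wavelets, a small positive rate in the energy norm passes from arbitrary data to the solution, for all $N$ and with a constant independent of $d$ (Theorem 5).

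Dependence on $d$ of the form $k\log(d/k)$ is known for linear approximation of unit balls of mixed smoothness, from the work of Kühn, Sickel, and Ullrich [13]; see also [12]. Such worst case results give no lower bound for a single solution in a basis adapted to it. Low-rank approximation of separable problems is treated in [1], [5], [10], and we take the semigroup representation of the solution from that literature. To our knowledge, lower bounds of the present kind are new.

## 2. Notions and Model Problems

Let $I=(0,1)$ and $d\ge2$. Functions are real, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$, and $\operatorname{dist}$ refer to $L_2$. Constants $c,C>0$ never depend on $d$ or $N$. We write $a\sim b$ if $cb\le a\le Cb$.

Throughout, $q^{-1}=\alpha+\frac12$. We use Stechkin's inequality (see [7]): removing the $N$ largest entries of a sequence $x$ leaves a sequence of $\ell_2$-norm at most $N^{-\alpha}\|x\|_q$.

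Let $A\ge\xi_0>0$ be a self-adjoint operator on $L_2(I)$. The associated *separable operator* is $\mathcal A=A_1+\cdots+A_d$, where $A_i$ is $A$ acting in the variable $x_i$. Its energy space $H$ has the norm $\|v\|_H=\|\mathcal A^{1/2}v\|$. For the Dirichlet Laplacian, $H=H_0^1(I^d)$, $\|v\|_H=\|\nabla v\|$, and $\xi_0=\pi^2$. The letter $X$ stands for either $L_2(I^d)$ or $H$, and $\sigma_N(u)_X$ is the best $N$ term error in $X$.

Fix $g\in L_2(I)$ with $\|g\|=1$. The solution of $\mathcal Au_d=f:=g^{\otimes d}$ is
$$u_d=\int_0^\infty v_t^{\otimes d}\,dt,\qquad v_t=e^{-tA}g.\tag{2}$$
We set
$$s(g)=\sup\{s\ge0:g\in D(A^{s/2})\},\qquad \alpha^*(g)=\tfrac12\min\{1,(s(g)-1)_+\}.$$
For the Dirichlet Laplacian and $1\le s\le2$ one has $D(A^{s/2})=H^s(I)\cap H_0^1(I)$.

Let $\mu$ be the spectral probability measure of $g$, and let $\phi_t(\xi)=1-e^{-t\xi}$. Define
$$a(t)=\langle v_t,g\rangle,\quad \theta(t)=1-a(t),\quad \rho(t)=\|g-v_t\|,\quad \beta(t)=\|v_t-a(t)g\|.$$
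Then $\theta=\int\phi_t\,d\mu$ and $\rho^2=\int\phi_t^2\,d\mu=\theta^2+\beta^2$. Both $\theta$ and $\rho$ are continuous and strictly increasing, and they vanish at zero. Moreover,
$$\theta(t)^2\le\rho(t)^2=2\theta(t)-\theta(2t)\le\theta(t),\qquad a(t)^2\le\|v_t\|^2\le a(t)\le e^{-\xi_0t}.\tag{3}$$

## 3. Tensor Product Bases

We first describe the spaces to which the lower bounds apply. Fix $\kappa\ge1$. Constants may depend on $\kappa$.

**Definition 1.** An *$N$ term space* is a space
$$V=\operatorname{span}\{\psi_\lambda=\psi^1_{\lambda_1}\otimes\cdots\otimes\psi^d_{\lambda_d}:\lambda\in\Lambda\},\qquad \Lambda\subset\mathbf N_0^d,\quad\#\Lambda\le N,$$
with $\psi^i_j\in L_2(I)$, for which one of the following holds:

(R) Each $\{\psi^i_j\}_j$ is a Riesz basis of $L_2(I)$ with $\|c\|_2\le\|\sum_jc_j\psi^i_j\|\le\kappa\|c\|_2$.

(H) Replacing any entry of an element of $\Lambda$ by $0$ gives an element of $\Lambda$.

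We denote by $e_N(u)_X$ the infimum of $\|u-v\|_X/\|u\|_X$ over all $N$ term spaces $V$ and all $v\in V\cap X$.

Case (R) includes the biorthogonal wavelets of [15], although the condition of their $d$-fold products may be as large as $\kappa^d$. Case (H) includes the usual adaptive sparse grids of hat functions with zero boundary values, whose index sets contain all ancestors of their elements.

Suppose that $\langle\mathcal Av,v\rangle\ge\|v\|_H^2\ge\xi_0d\|v\|^2$ and that $\mathcal Au=f$ with $\|f\|=1$. Then $\|u\|\le(\xi_0d)^{-1}$ and $\|u\|_H\le(\xi_0d)^{-1/2}$. Hence, for both choices of $X$,
$$e_N(u)_X\ge\xi_0d\,\inf_V\operatorname{dist}(u,V).\tag{4}$$

For the upper bounds we need orthonormal bases with a prescribed first element. Let $\{e_j\}_{j\ge0}$ be an orthonormal basis of $L_2(I)$, and let $\omega_j>0$ be weights. Write $\|x\|_q$ and $\|\omega x\|_q$ for the $\ell_q$-norms of $(\langle x,e_j\rangle)$ and $(\omega_j\langle x,e_j\rangle)$. Assume that $\|A^{1/2}x\|\le\|\omega x\|_2$.

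Let $\psi_0\in D(A^{1/2})$ be a unit vector, and choose the sign of $e_0$ so that $\langle\psi_0,e_0\rangle\ge0$. Set
$$h=\frac{\psi_0+e_0}{\|\psi_0+e_0\|},\qquad Rx=2\langle x,h\rangle h-x.$$
The self-adjoint isometry $R$ exchanges $e_0$ and $\psi_0$. We call $\psi_j=Re_j$ the *reflected basis*. The coefficients of $x$ in this basis are those of $Rx$ in the original one, and
$$\|Rx\|_q\le\|x\|_q+2\|x\|\,\|h\|_q,\qquad\|\omega Rx\|_q\le\|\omega x\|_q+2\|x\|\,\|\omega h\|_q\qquad(q\ge1).\tag{5}$$

Put $\Omega=\omega_0+2\|A^{1/2}h\|$, and let $\omega'$ be $\omega$ with its zeroth entry replaced by zero. Then $\|A^{1/2}\sum c_j\psi_j\|\le\Omega\|c\|_2+\|\omega'c\|_2$. Using orthonormality in the remaining variables, we obtain for $q\le2$
$$\Big\|\sum_\lambda c_\lambda\psi_\lambda\Big\|_H^2\le2\sum_\lambda D_\lambda^2c_\lambda^2,\qquad D_\lambda=\sqrt d\,\Omega+\Big(\sum_i(\omega'_{\lambda_i})^q\Big)^{1/q}.\tag{6}$$

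**Lemma 1** (A Jackson Inequality). *Let $1\le q<2$, $0<T\le\infty$, and $U=\int_0^Tv_t^{\otimes d}dt$. In the tensor power of the reflected basis,*
$$\sigma_N(U)_{L_2}\le N^{-\alpha}\int_0^T\|Rv_t\|_q^d\,dt,$$
$$\sigma_N(U)_H\le\sqrt2\,N^{-\alpha}\int_0^T\big(\sqrt d\,\Omega\|Rv_t\|_q+d^{1/q}\|\omega'Rv_t\|_q\big)\|Rv_t\|_q^{d-1}\,dt.$$

**Proof.** Let $(c_\lambda)$ be the coefficients of $v_t^{\otimes d}$. Since the $\ell_q$-norm is multiplicative on tensor products, the two integrands bound $\|(c_\lambda)\|_q$ and $\|(D_\lambda c_\lambda)\|_q$. Apply the inequalities of Minkowski and Stechkin, and (6). ∎

## 4. A Lower Bound for the Distance to N Term Spaces

Estimating coefficients in case (R) would lose a factor $\kappa^d$. Instead, we decompose the identity into positive operators, many of which annihilate $V$. Forming such operators from a dual basis is the idea of unambiguous state discrimination in quantum theory [3].

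Let $\mathcal B$ be a family of $m$ disjoint nonempty sets of at most $r$ variables, called *blocks*. Fix an $N$ term space $V$. For a block $B$, put $g_B=g^{\otimes B}$ and $\psi_j^B=\bigotimes_{i\in B}\psi^i_{j_i}$. Let $p=\frac13\kappa^{-2r}$.

**Lemma 2.** *Let $0<\beta\le1$, and let $y\in L_2(I^B)$ be a unit vector orthogonal to $g_B$. There are an index set $J_B$ and vectors $w_B,z_B$ of norm at most one such that*
$$w_B\perp\psi_j^B\quad(j\in J_B),\qquad z_B\perp\psi_j^B\quad(j\notin J_B),$$
*and $w_B$ is of one of two types:*

(I) $w_B=y\cos\varphi_B+\beta g_B\sin\varphi_B$ *with* $0\le\varphi_B<\pi$;

(II) $w_B=\beta z_B'$ *with* $\|z_B'\|\le1$ *and* $\langle g_B,z_B'\rangle\ge p$.

*In case* (R) *we have $\langle g_B,z_B\rangle\ge p$. In case* (H) *we have $J_B=\{0\}$.*

**Proof.** If $J_B$ has one element, a suitable angle gives a vector $w_B$ of type (I). This settles case (H), with $z_B=0$.

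In case (R), the $\psi_j^B$ form a Riesz basis with bounds $1$ and $\kappa^r$. Let $\tilde\psi^B_j$ be its dual basis, and write $g_B=\sum c_j\psi_j^B$. Then $3p\le\sum c_j^2\le1$. The vector $z(J)=\sum_{j\in J}c_j\tilde\psi_j^B$ has norm at most one, and $\langle g_B,z(J)\rangle=\sum_{j\in J}c_j^2$.

If some $c_j^2\ge p$, take $J_B=\{j\}$. Otherwise collect indices in $J_B$ until the sum of their $c_j^2$ first reaches $p$. This sum is below $2p$, so we may take $z_B'=z(J_B^c)$. In both situations put $z_B=z(J_B)$. ∎

Choose such vectors for every block, with a common $\beta$. Define operators acting in the variables of $B$ by
$$W_B=\tfrac14\langle\cdot,w_B\rangle w_B,\qquad Z_B=\tfrac14\langle\cdot,z_B\rangle z_B.$$
For $K\subset M\subset\mathcal B$, define a seminorm by
$$|x|_{K,M}^2=\Big\langle\prod_{B\in K}W_B\prod_{B\in M\setminus K}(\mathrm{Id}-Z_B)\,x,\ x\Big\rangle.$$
Let $w_K$ be the tensor product of the $w_B$, $B\in K$, and of $g$ in all other variables.

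**Lemma 3.** *Let $U\in L_2(I^d)$, $1\le k\le m$, and $0<\sigma<1$. Suppose that, whenever $\#K=k$ and $K\subset M\subset\mathcal B$,*
$$|\langle U,w_K\rangle|\ge\gamma_0,\qquad|U|_{K,M}\le\gamma_1(1-\sigma)^{(\#M-k)/2}.$$
*In case* (H) *the second inequality is required only for $M=K$. Then*
$$\operatorname{dist}(U,V)^2\ge4^{-k}e^{-m\beta^2}\binom mk\gamma_0^2-N\sigma^{-k}\gamma_1^2.$$

**Proof.** For disjoint $K,Q\subset\mathcal B$, let
$$P_{K,Q}=\prod_{B\in K}W_B\prod_{B\in Q}Z_B\prod_{B\notin K\cup Q}(\mathrm{Id}-W_B-Z_B).$$
These operators are positive and sum to the identity. Put $M(\lambda)=\{B:\lambda|_B\notin J_B\}$. Then $P_{K,Q}\psi_\lambda=0$ unless
$$K\subset M(\lambda),\qquad Q\cap M(\lambda)=\emptyset.\tag{7}$$

Let $P$ be the sum of all $P_{K,Q}$ with $\#K=k$. Let $P'$ be the part of this sum for which (7) holds with some $\lambda\in\Lambda$. Then $0\le P-P'\le\mathrm{Id}$, and $P-P'$ annihilates $V$. Therefore
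$$\operatorname{dist}(U,V)^2\ge\langle PU,U\rangle-\langle P'U,U\rangle.$$

Since $|\langle g_B,w_B\rangle|\le\beta$, we have $\langle(\mathrm{Id}-W_B)^{-1}g_B,g_B\rangle\le1+\beta^2/3$. The Cauchy–Schwarz inequality gives $\mathrm{Id}-W_B\ge e^{-\beta^2}\langle\cdot,g_B\rangle g_B$. Summation over $Q$ shows that
$$P=\sum_{\#K=k}\prod_{B\in K}W_B\prod_{B\notin K}(\mathrm{Id}-W_B).$$
Tensor products preserve the order of positive operators, so
$$\langle PU,U\rangle\ge4^{-k}e^{-m\beta^2}\sum_{\#K=k}\langle U,w_K\rangle^2.$$

In case (R), summation over the sets $Q$ in (7) gives
$$\langle P'U,U\rangle\le\sum_{\lambda\in\Lambda}\ \sum_{K\subset M(\lambda),\,\#K=k}|U|_{K,M(\lambda)}^2\le N\gamma_1^2\sup_{n\ge k}\binom nk(1-\sigma)^{n-k}.$$
By the binomial theorem the supremum is at most $\sigma^{-k}$.

In case (H), every subset of some $M(\lambda)$ equals $M(\lambda')$ for some $\lambda'\in\Lambda$. Thus at most $N$ sets $K$ occur in $P'$, and each contributes at most $|U|_{K,K}^2$. ∎

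## 5. Separable Operators

In this section $g$ is not an eigenfunction of $A$. (Otherwise $u_d$ is a multiple of $g^{\otimes d}$.) Constants may depend on $A$ and $g$.

**Lemma 4.**

(a) *For small $t$ we have $\beta(t)\ge c\rho(t)$.*

(b) *For all $t,t_*>0$,*
$$|\langle v_t,v_{t_*}-a(t_*)g\rangle|\le\rho(t_*)^2\max\{1,\theta(t)/\theta(t_*)\}.$$

(c) *If $\gamma>1+2\alpha^*(g)$, there are arbitrarily small $t>0$ with $\rho(t)^2\ge\theta(t)^\gamma$.*

**Proof.** (a) Choose $\xi'<\xi''$ such that $(0,\xi']$ and $[\xi'',\infty)$ both have positive $\mu$-measure. For small $t$ we have $\phi_t(\xi'')\ge(1+c)\phi_t(\xi')$. Hence $|\phi_t-\theta(t)|\ge c\theta(t)$ on one of these two sets. Thus $\beta^2=\int(\phi_t-\theta)^2d\mu\ge c\theta^2$, and $\rho^2=\theta^2+\beta^2\le C\beta^2$.

(b) The inner product is the difference of the nonnegative numbers $\int\phi_t\phi_{t_*}d\mu$ and $\theta(t)\theta(t_*)$. The second obeys the bound by (3), and the first clearly does if $t\le t_*$.

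For $t>t_*$, the function $\phi_t=1-(1-\phi_{t_*})^{t/t_*}$ is concave in $\phi_{t_*}$. So $\phi_t/\phi_{t_*}$ decreases in $\xi$, while $\phi_{t_*}$ increases. Chebyshev's integral inequality for the probability measure $\phi_{t_*}d\mu/\theta(t_*)$ gives the bound.

(c) For $\gamma\ge2$ use (3). Otherwise $\max\{1,s(g)\}<\gamma<2$. Suppose that $\rho^2<\theta^\gamma$ for all small $t$. Then (3) gives
$$\theta(2t)\ge2\theta(t)\big(1-\tfrac12\theta(t)^{\gamma-1}\big).$$
It follows first that $\theta(2^{-n})$ decays geometrically. The product of the factors in parentheses at $t=2^{-n}$ is therefore positive, and so $\theta(t)\le Ct$. Consequently $\mu([1/t,\infty))\le C\rho(t)^2\le Ct^\gamma$. This implies $s(g)\ge\gamma$, a contradiction. ∎

**Lemma 5.** *For every $\Gamma\ge1$ there is $c_0>0$ with the following property. Let $k$ be even with $2\le k\le c_0d$, and let $t_*,\tau>0$ satisfy*
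$$k\le d\,\theta(t_*)\le2k,\qquad\rho(\tau)\le\frac{\beta(t_*)}{12},\qquad\int_0^\infty a(t)^{d/8}dt\le\Gamma\tau.\tag{8}$$
*Let $U=\int_0^\infty\chi(t)v_t^{\otimes d}dt$, where $0\le\chi\le1$ is measurable and $\chi\ge1/\Gamma$ on $(0,2t_*)$. Then every $N$ term space with $N\le(c_0d/k)^k$ satisfies*
$$\operatorname{dist}(U,V)\ge\tau\big(c_0\,\rho(t_*)^2d/k\big)^{k/2}.$$

**Proof.** The constants $c,C$ in this proof do not depend on $c_0$. Write $\theta_*,\rho_*,\beta_*$ for the values at $t_*$. We use Section 4 with $r=1$, and fix $t_1>0$ with $\rho(t_1)\le p/2$. For small $c_0$,
$$k\le d/4,\qquad\theta_*\le\tfrac14,\qquad\tau\le t_*\le t_1/2,\qquad\beta_*\ge c\rho_*.$$
Let $U_1$ be the part of the integral over $(0,t_1)$.

Put $\Theta(t)=1+\theta(t)/\theta_*$. Then $a^{d/8}\le e^{-k(\Theta-1)/8}$, so $\Theta^ka^{d/8}\le8^k$. Also $\|v_t\|^{d-k}\le a^{3d/8}$. Therefore
$$\int_0^\infty\Theta(t)^k\|v_t\|^{d-k}dt\le8^k\Gamma\tau.\tag{9}$$

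Apply Lemma 2 to each variable, with $y=(v_{t_*}-a(t_*)g)/\beta_*$ and $\beta=\beta_*$. By Lemma 4(b), the functions $b_i(t)=\langle v_t,w_i\rangle$ satisfy $|b_i|\le C\rho_*\Theta$.

Given $0<\epsilon<\frac12$, select a family $\mathcal B$ of $m\ge\epsilon d/5$ variables that are either all of type (II), or all of type (I) with angles differing by at most $\epsilon$. We claim that, for a sufficiently small fixed $\epsilon$ and all $K\subset\mathcal B$ with $\#K=k$,
$$\langle U_1,w_K\rangle=\int_0^{t_1}\chi\,a^{d-k}\prod_{i\in K}b_i\,dt\ge\tau(c\rho_*)^k.\tag{10}$$
On $[0,2t_*]$ we have $\Theta\le3$ and $a^{d-k}\ge(1-2\theta_*)^d\ge e^{-8k}$. For type (II), $b_i\ge p\beta_*/2$ on $[0,t_1]$, and (10) follows.

For type (I), we have $|b_i-b_j|\le C\epsilon\rho_*\Theta$ for $i,j\in\mathcal B$. Fix $i\in\mathcal B$. One of the numbers
$$b_i(0)=\beta_*\sin\varphi_i,\qquad b_i(t_*)=\beta_*(\cos\varphi_i+a(t_*)\sin\varphi_i)$$
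has modulus at least $\beta_*/3$. Since $\|v_{t+t'}-v_t\|\le\rho(t')$, we have $|b_i|\ge\beta_*/4$ on an interval of length $\tau$ in $[0,2t_*]$. For small $\epsilon$, all $b_j$ with $j\in\mathcal B$ have the same sign there and modulus at least $\beta_*/5$. As $k$ is even, this interval contributes at least $\tau(c\rho_*)^k$, with $c$ independent of $\epsilon$.

Wherever the product in (10) is negative, two of its factors have opposite signs. Then all its factors are bounded by $C\epsilon\rho_*\Theta$. By (9), the negative contribution is at most $\tau(C\epsilon\rho_*)^k$ in modulus. This proves (10), and we now fix $\epsilon$. For small $c_0$ we have $m\ge k$.

In case (R), $\langle v_t,z_i\rangle\ge p/2$ for $t\le t_1$. Hence $\langle(\mathrm{Id}-Z_i)v_t,v_t\rangle\le(1-\sigma)\|v_t\|^2$ with $\sigma=p^2/16$. The triangle inequality and (9) give
$$|U_1|_{K,M}\le\tau(C\rho_*)^k(1-\sigma)^{(\#M-k)/2}.$$
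For $M=K$ this holds in case (H) as well. Since $m\beta_*^2\le d\theta_*\le2k$ and $\binom mk\ge(m/k)^k$, Lemma 3 yields
$$\operatorname{dist}(U_1,V)^2\ge\tau^2\rho_*^{2k}\big((cd/k)^k-C^kN\big).$$
For small $c_0$ we obtain $\operatorname{dist}(U_1,V)\ge\tau(c\rho_*^2d/k)^{k/2}$.

Because $\rho_*\ge\theta_*\ge k/d$, this bound is at least $\tau(ck/d)^{k/2}\ge\tau(cc_0)^{c_0d/2}$. On the other hand, $\|U-U_1\|\le\Gamma\tau a(t_1)^{d/8}$. As $d\ge2/c_0$, the latter is less than half the former when $c_0$ is small. ∎

**Theorem 1.** *Let $g$ not be an eigenfunction of $A$, let $u_d$ be given by* (2)*, and let $X=L_2$ or $X=H$.*

(a) *If $s(g)>1$, there is an orthonormal basis of $L_2(I)$, depending only on $A$ and $g$, whose tensor powers have the following property. For every $0<\alpha<\alpha^*(g)$ there are $c,C>0$ such that*
$$\sigma_N(u_d)_X\le C(N^{-\alpha}+e^{-cd})\|u_d\|_X\qquad\text{for all }N,d.$$
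*For sufficiently small $\alpha>0$ the term $e^{-cd}$ can be omitted.*

(b) *Let $\alpha>\alpha^*(g)$ and $\delta>0$. There is $\eta>0$ such that, for every sufficiently large $d$, some $N\le e^{\delta d}$ satisfies*
$$e_N(u_d)_X\ge e^{\eta d}N^{-\alpha}.$$

(c) *If $g\in D(A)$ and $\alpha>\frac12$, there is $c>0$ such that $e_N(u_d)_X\ge(d^2N)^{-\alpha}$ for all large $d$ and all $N\le e^{cd}$.*

**Proof.** (a) Let $\Delta_m=[2^m\xi_0,2^{m+1}\xi_0)$ for $m\ge0$. Let $p_{m,n}$ be the orthonormal polynomial of degree $n$ for $\mu|_{\Delta_m}$, as far as it exists. Complete the vectors $e_{m,n}=p_{m,n}(A)1_{\Delta_m}(A)g$ to an orthonormal basis of the spectral subspace of $\Delta_m$. Give all vectors in this subspace the weight $(2^{m+1}\xi_0)^{1/2}$. We use the reflection of the resulting basis with $\psi_0=g$.

Choose $s$ with $2/q<s<\min\{2,s(g)\}$. Then $\mu(\Delta_m)\le C2^{-ms}$, and so $\|\omega h\|_1<\infty$. In the right half-plane $|\phi_t(z)|\le\min\{2,t|z|\}$. Taylor expansion at the midpoint of $\Delta_m$ and orthogonality to polynomials of lower degree give
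$$|\langle g-v_t,e_{m,n}\rangle|\le C3^{-n}\min\{1,2^mt\}2^{-ms/2}.$$
All other coefficients of $g-v_t$ vanish. Summing and using (5), we find
$$\|R(g-v_t)\|_1\le C\min\{1,t^{s/2}\},\qquad\|\omega R(g-v_t)\|_1\le Ct^{(s-1)/2}.$$

The zeroth coefficient of $Rv_t=e_0-R(g-v_t)$ is $a(t)$. Since $sq/2>1$, there is $T>0$ such that
$$\|Rv_t\|_q^q\le e^{-q\xi_0t}+Ct^{sq/2}\le e^{-q\xi_0t/2},\qquad t\le T.\tag{11}$$
For $U=\int_0^Tv_t^{\otimes d}dt$, Lemma 1 gives $\sigma_N(U)_{L_2}\le Cd^{-1}N^{-\alpha}$ and
$$\sigma_N(U)_H\le C\big(d^{-1/2}+d^{1/q-(s+1)/2}\big)N^{-\alpha}\le Cd^{-1/2}N^{-\alpha}.$$
By Jensen's inequality,
$$\|u_d\|\ge\langle u_d,f\rangle=\|u_d\|_H^2\ge\|f\|_H^{-2}=c/d.$$
Finally, $u_d-U=e^{-T\mathcal A}u_d$ has relative norm at most $e^{-\xi_0Td}$. This proves the estimate.

For $0<\tilde\alpha<\alpha$ and the corresponding exponent $\tilde q$, Hölder's inequality between $\ell_1$ and $\ell_2$ gives $\|Rv_t\|_{\tilde q}\le C^{2\tilde\alpha}e^{-(1-2\tilde\alpha)\xi_0t}$. If $\tilde\alpha$ is small, this is at most $e^{-\xi_0t/2}$ for $t\ge T$. For $t\le T$ the same bound follows from (11). Lemma 1 then applies on the whole half-line.

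(b) Choose $\gamma$ with $1+2\alpha^*(g)<\gamma<1+2\alpha$, and take $c_0$ from Lemma 5 for $\Gamma=1$. By Lemma 4(c), there is $t_*$ with $\rho_*^2\ge\theta_*^\gamma$ and with $\theta_*\le c_0$ so small that
$$\theta_*\log(c_0/\theta_*)\le\delta,\qquad c_0^{\alpha+1/2}\theta_*^{(\gamma-1)/2-\alpha}\ge e.$$
Fix $\tau$ with $\rho(\tau)\le\beta_*/12$, and let $k$ be the largest even integer not exceeding $\theta_*d$. By (3), condition (8) holds for large $d$. For $N=\lfloor(c_0/\theta_*)^k\rfloor\le e^{\delta d}$, Lemma 5 and (4) give
$$N^\alpha e_N(u_d)_X\ge2^{-\alpha}\xi_0d\,\tau\,(c_0/\theta_*)^{\alpha k}(c_0\theta_*^{\gamma-1})^{k/2}\ge2^{-\alpha}\xi_0d\,\tau e^k.$$
We may take $\eta=\theta_*/2$.

(c) Here $\theta(t)\sim\rho(t)\sim\beta(t)\sim t$ for small $t$. Thus (8) holds with $\theta(t_*)=k/d$, $\tau\sim k/d$, and a fixed $\Gamma$. Lemma 5 and (4) give
$$e_N(u_d)_X\ge(ck/d)^{k/2}\qquad\text{for }N\le(c_0d/k)^k.$$
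Choose the least even $k\ge2$ for which the condition on $N$ holds. Then $(c_0d/k)^k\le d^2N$. If $N\le e^{c'd}$ with small $c'$, then $k\le c'd+2$. For $c'$ small enough and $d$ large, it follows that $(ck/d)^{1/2}\ge(c_0d/k)^{-\alpha}$. ∎

**Remark 1.** In particular, (1) holds in some basis with a positive rate, for all $N$ and with a bounded constant, if and only if $s(g)>1$. Allowing $C(d)=e^{o(d)}$ does not change this criterion.

**Remark 2.** The quasi-norm of the approximation space $A_q^\alpha(X)$ in [15] dominates $c_\alpha\sup_NN^\alpha\sigma_N(u)_X$. By (b), it is exponentially large for the normalized solutions whenever $q<1$. This is exactly the range for which the quasi-Banach tensor product of [15] was introduced.

## 6. The Constant Right-Hand Side

Now let $-\Delta u_d=1$ with $u_d\in H_0^1(I^d)$. Then $g=1$, and $\mu$ has mass $8/(\pi j)^2$ at $(\pi j)^2$ for odd $j$. Comparison of sums with integrals gives
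$$\theta(t)\sim\rho(t)^2\sim t^{1/2},\qquad-a'(t)\sim t^{-1/2}\qquad(0<t\le1).\tag{12}$$
Also $a(t)\le e^{-c\sqrt t}$ for all $t$. Since $\|u_d\|_H^2=\int a^d\,dt\le\|u_d\|\le\int a^{d/2}dt$, we have
$$\|u_d\|\sim d^{-2},\qquad\|u_d\|_H\sim d^{-1}.\tag{13}$$

**Theorem 2.** *Let $n(\varepsilon,d)$ be the least $N$ with $e_N(u_d)_X\le\varepsilon$, where $X=L_2$ or $X=H_0^1$. There is $c>0$ such that*
$$\log n(\varepsilon,d)\sim\log\frac1\varepsilon\cdot\log\frac d{\log(1/\varepsilon)},\qquad e^{-cd}\le\varepsilon\le c.$$
*The upper bound is attained with an orthonormal basis of trigonometric polynomials in $H_0^1(I)$ that depends only on $d$.*

**Proof.** *Lower bound.* Let $k\ge2$ be even with $k/d$ small, and let $\theta(t_*)=k/d$. By (12) and Lemma 4(a), condition (8) holds with $\tau\sim t_*\sim(k/d)^2$ and a fixed $\Gamma$. Lemma 5 and (13) give, for $X=L_2$,
$$e_N(u_d)_X\ge c_1^k\qquad\text{for }N\le(c_1d/k)^k.\tag{14}$$

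For the energy norm, let $S_i$ integrate against $Av_{t_*}$ in the variable $x_i$. It maps an $N$ term space into an $N$ term space in $d-1$ variables. Integration by parts gives $\|S_ix\|\le|a'(2t_*)|^{1/2}\|\partial_ix\|$ for $x\in H$. Furthermore,
$$S_iu_d=|a'(t_*)|\int_0^\infty\chi(t)v_t^{\otimes(d-1)}dt,\qquad\chi(t)=\frac{a'(t+t_*)}{a'(t_*)}.$$
Here $0\le\chi\le1$, and $\chi\ge c$ on $(0,2t_*)$. Apply Lemma 5 in dimension $d-1$, now with $\theta(t_*)=k/(d-1)$. For $v\in V\cap H$ it gives
$$\|\partial_i(u_d-v)\|\ge c^kt_*^{3/4}\ge c^kd^{-3/2}.$$
Summing the squares proves (14) for $X=H$, after decreasing $c_1$.

We may assume $c_1\le1/e$. The lower bound follows by taking the largest even $k$ with $c_1^k>\varepsilon$.

*Upper bound.* Now put $k=\log(1/\varepsilon)$ and $q=2-1/\log(d/k)$, so that $\frac32\le q<2$. Take $e_j=\sqrt2\sin((j+1)\pi x)$ and $\omega_j=(j+1)\pi$. Let $\psi_0$ be the normalized projection of $1$ onto the first $d$ of these functions. The sine coefficients of $1$ are $O(1/j)$. Therefore, uniformly in $q$ and for $t\le1$,
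$$\|h\|_q\le C,\qquad\|\omega h\|_q\le Cd^{1/q},\qquad\Omega\le C\sqrt d,$$
$$\|1-\psi_0\|_q^q\le Cd^{1-q},\qquad\|1-v_t\|_q^q\le Ct^{(q-1)/2},\qquad\|\omega v_t\|_q^q\le Ct^{-1/2}.$$

Let $T=(Mk/d)^2$ and $U=\int_0^Tv_t^{\otimes d}dt$. We have
$$\|u_d-U\|\le\int_T^\infty a^{d/2}dt,\qquad\|u_d-U\|_H^2=\int_{2T}^\infty a^d\,dt.$$
For a large constant $M$, both relative errors are at most $\varepsilon/2$. We take $k/d$ so small that $T\le1$.

The zeroth coefficient of $Rv_t=e_0+R(v_t-\psi_0)$ has modulus at most one. By (5) and the choice of $q$,
$$\|Rv_t\|_q^q\le1+C(k/d)^{q-1}\le1+Ck/d,\qquad t\le T.$$
Also $\|\omega'Rv_t\|_q\le C(t^{-1/(2q)}+d^{1/q})$. Lemma 1 gives
$$\sigma_N(U)_{L_2}\le e^{Ck}d^{-2}N^{-\alpha},\qquad\sigma_N(U)_H\le e^{Ck}d^{2/q-2}N^{-\alpha}.$$
Since $d^{2/q-1}\le d^{2-q}\le ek$, both relative errors are at most $e^{Ck}N^{-\alpha}$. As $\alpha\ge1/(4\log(d/k))$, they are at most $\varepsilon/2$ once $\log N\ge Ck\log(d/k)$. ∎

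For conforming approximation, the basis has to depend on $d$.

**Theorem 3.** *Fix a Riesz basis of $L_2(I)$ that contains no constant function, for instance one contained in $H_0^1(I)$. There is $c>0$ such that its tensor powers satisfy, for both choices of $X$ and all large $d$,*
$$\sigma_N(u_d)_X\ge(1-e^{-cd})\|u_d\|_X,\qquad N\le e^{cd}.$$

**Proof.** The function $1$ has at least two nonzero coefficients, say with indices $0$ and $1$. For $j=0,1$, let $P_j$ be half the orthogonal projection onto the dual function $\tilde\psi_j$. Put $P_2=\mathrm{Id}-P_0-P_1\ge0$. There are $t_1,\sigma>0$ such that $\langle P_jv_t,v_t\rangle\ge\sigma$ for $t\le t_1$ and $j=0,1$.

Let $V$ be spanned by $N$ basis functions $\psi_\lambda$. Let $F$ be the sum of those products $P_{j_1}\otimes\cdots\otimes P_{j_d}$ that do not annihilate $V$. As in Lemma 3,
$$\|u_d-v\|^2\ge\|u_d\|^2-\langle Fu_d,u_d\rangle,\qquad v\in V.$$
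For each index $j$ choose $j'\in\{0,1\}\setminus\{j\}$. Then $P_{j'}\psi_j=0$, so $F\le\sum_\lambda\bigotimes_i(\mathrm{Id}-P_{\lambda_i'})$. We use this for $t\le t_1$, and $F\le\mathrm{Id}$ for $t>t_1$, to obtain
$$\langle Fu_d,u_d\rangle^{1/2}\le CN^{1/2}(1-\sigma)^{d/2}+Ce^{-\pi^2t_1d}.$$
By (13), this proves the assertion in $L_2$.

For the energy norm, form $F$ in the variables other than $x_i$. Then $\mathrm{Id}-F$ annihilates $\partial_iv$ for $v\in V\cap H$. Since $\int_0^\infty\|v_t'\|dt<\infty$, the same estimate holds for $\partial_iu_d$. Sum over $i$. ∎

## 7. Operators with Local Couplings

In this section $H=H_0^1(I^d)$ and $\|v\|_H=\|\nabla v\|$.

**Definition 2.** A family of operators $\mathcal A=\sum_{e\in\mathcal E}\mathcal A_e$, one for each $d$, is *local* if the following hold with a fixed $r$.

(a) The $e\in\mathcal E$ are nonempty sets of at most $r$ variables, and each variable lies in at most $r$ of them.

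(b) With $\partial_0=\mathrm{Id}$,
$$\langle\mathcal A_ev,w\rangle=\sum_{i,j\in e\cup\{0\}}\int a^e_{ij}\,\partial_jv\,\partial_iw.$$
The coefficients depend only on the variables in $e$. For each $n$, their $C^n$-norms are bounded independently of $e$ and $d$.

(c) $\langle\mathcal Av,v\rangle\ge\|\nabla v\|^2$ for all $v\in H$.

Examples are banded, uniformly elliptic diffusion matrices whose entries depend smoothly on neighboring variables. Constants may now depend on $r$ and on the bounds in (b).

**Theorem 4.** *Let $\mathcal A$ be local, let $g\in C_c^\infty(I)$ with $\|g\|=1$, and let $u\in H$ solve $\mathcal Au=f=g^{\otimes d}$. Put $E=\langle\mathcal Af,f\rangle$. Let $X=L_2$ or $X=H$.*

(a) *There is an orthonormal basis, depending only on $g$, such that for every $n\in\mathbf N$*
$$\sigma_N(u)_X\le C_nN^{-1/2}\|u\|_X,\qquad N\le d^n.$$

(b) *Suppose that $\|\mathcal Af-Ef\|^2\ge\delta d$ with a fixed $\delta>0$. For every even $k\ge2$ there is $c_k>0$ such that, for large $d$,*
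$$e_N(u)_X\ge c_kd^{-k/2},\qquad N\le c_kd^k.$$
*In particular, $e_N(u)_X\sim N^{-1/2}$ for $N=\lfloor c_kd^k\rfloor$.*

**Proof.** Constants may depend on $g$, $\delta$, $n$, and $k$. We have $E\sim d$. Also $1=\langle u,\mathcal A^*f\rangle\le Cd\|u\|$, so $\|u\|\sim d^{-1}$ and $\|u\|_H\sim d^{-1/2}$.

Put $\tilde{\mathcal A}_e=\mathcal A_e-\langle\mathcal A_ef,f\rangle$ and
$$F_j=(\mathcal A-E)^jf=\sum_{e_1,\dots,e_j}\tilde{\mathcal A}_{e_1}\cdots\tilde{\mathcal A}_{e_j}f\in C_c^\infty(I^d).\tag{15}$$
In the expansion of $\|F_j\|^2$, a term vanishes if one of its $2j$ sets is disjoint from all the others. In the remaining terms the sets form at most $j$ connected clusters. There are $O(d^j)$ such terms, each bounded, so $\|F_j\|\le Cd^{j/2}$.

For $U_n=\sum_{j=0}^n(-E)^{-j}F_j$ we have $Eu-U_n=E(-E)^{-n-1}\mathcal A^{-1}F_{n+1}$. Therefore
$$\|Eu-U_n\|_X\le Cd^{-(n+1)/2}\|Eu\|_X.\tag{16}$$

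(a) Reflect the sine basis with $\psi_0=g$. By (5), $R$ is bounded on $\ell_1$, with and without the weights $\omega$. Each summand in (15) with $j\le n$ is a product of copies of $g$ and a smooth compactly supported function of at most $rn$ variables, whose derivatives of each order are uniformly bounded. Its coefficients thus satisfy
$$\sum|c_\lambda|\le C,\qquad\sum D_\lambda|c_\lambda|\le C\sqrt d,$$
with $D_\lambda$ from (6) for $q=1$. As $F_j$ has $O(d^j)$ summands, the same bounds hold for $U_n$. Stechkin's inequality and (16) prove (a).

(b) Decompose orthogonally
$$F_1=\sum_{B\ne\emptyset}y_B\otimes g^{\otimes B^c},\qquad y_B\in(g^\perp)^{\otimes B}.$$
Only the $O(d)$ sets $B$ contained in some $e$ occur, and $\|y_B\|\le C$. By hypothesis, at least $cd$ of them have $\|y_B\|\ge c$. By Definition 2(a), we can select $m\ge cd$ of these as blocks, in such a way that any two sets $e,e'$ meeting different blocks are disjoint. In particular, no $e$ meets two blocks.

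Apply Lemma 2 with $y=y_B/\|y_B\|$ and $\beta=1/d$, and put
$$a_B=d\langle g_B,w_B\rangle,\qquad b_B=(d/E)\langle F_1,w_{\{B\}}\rangle.$$
For type (I), $a_B=\sin\varphi_B$ and $b_B=(d/E)\|y_B\|\cos\varphi_B$. For type (II), $p\le a_B\le1$ and $b_B=O(1/d)$. So the pairs $(a_B,b_B)$ lie in a fixed compact subset of $\mathbf R^2\setminus\{0\}$.

Let $\#K=k$, and consider a tuple $(e_1,\dots,e_j)$, $j\le k$, that meets exactly $i$ blocks of $K$. Its summand in (15) has inner product $O(d^{i-k})$ with $w_K$. The inner product vanishes if one of the sets is disjoint from all the other sets and from the blocks of $K$. At least $i$ sets meet these blocks, so only $O(d^{\lfloor(j-i)/2\rfloor})$ tuples contribute.

After multiplication by $E^{-j}$, the tuples with $i<j$ therefore contribute $O(d^{-k-1})$. For $i=j$ the inner products factor over the blocks. This gives
$$\begin{aligned}d^k\langle U_k,w_K\rangle&=\sum_{K'\subset K}(\#K')!\prod_{B\in K'}(-b_B)\prod_{B\in K\setminus K'}a_B+O(1/d)\\&=\int_0^\infty e^{-x}\prod_{B\in K}(a_B-xb_B)\,dx+O(1/d).\end{aligned}$$
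If all the pairs coincide, the integral is bounded below by a positive constant, because $k$ is even. We pass to a fixed proportion of the blocks whose pairs lie in one sufficiently small disc. Then $\langle U_k,w_K\rangle\ge cd^{-k}$ for large $d$.

Next, $O(d^{j-i})$ tuples meet exactly $i$ blocks of $K$. Each leaves at least $\#M-k-j$ blocks of $M\setminus K$ untouched. With $\sigma=p^2/4$, the seminorm $|\cdot|_{K,M}$ of its summand is thus at most $Cd^{i-k}(1-\sigma)^{(\#M-k)/2}$. Hence
$$|U_k|_{K,M}\le Cd^{-k}(1-\sigma)^{(\#M-k)/2},$$
where in case (H) we take $M=K$. Lemma 3 gives
$$\operatorname{dist}(U_k,V)^2\ge cd^{-k}-CNd^{-2k}.$$
Now use (16) with $n=k$, and (4). ∎

We finally turn to arbitrary data and to a standard basis. Let $\{\psi_j\}\subset H_0^1(I)$ be an $L_2$-orthonormal wavelet basis with levels $|j|\ge0$ and the following properties:

(i) Each $\psi_j$ is piecewise polynomial with a bounded number of pieces, on which $|\psi_j^{(b)}|\le C2^{(b+1/2)|j|}$ for $b\le2$.

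(ii) Supports on level $l$ have diameter $O(2^{-l})$, and an interval of length $2^{-l}$ meets boundedly many of them.

(iii) On each level, all but boundedly many wavelets have mean zero.

(iv) $\{2^{-|j|}\psi_j\}$ is a Riesz basis of $H_0^1(I)$.

The wavelets of [9], adapted to the interval as in [8], are of this kind. From now on $D_\lambda^2=\sum_i4^{|\lambda_i|}$. By orthonormality and (iv), $\{\psi_\lambda/D_\lambda\}$ is a Riesz basis of $H$ with bounds independent of $d$, as observed in [8]. We write
$$\mathbf u=(D_\lambda\langle u,\psi_\lambda\rangle),\qquad\mathbf f=(\langle f,\psi_\lambda\rangle/D_\lambda).$$

**Theorem 5.** *Let $\mathcal A$ be local, and let the basis satisfy* (i)–(iv)*. There are $\alpha_1,C>0$, independent of $d$, with the following property. If $0<\alpha\le\alpha_1$, $u\in H$, and $\mathcal Au=f$, then*
$$\|\mathbf u\|_q\le C\|\mathbf f\|_q,\qquad\sigma_N(u)_H\le CN^{-\alpha}\|\mathbf f\|_q\quad\text{for all }N.$$

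**Proof.** For $\|m\|_{C^1}\le1$ and $a,b\in\{0,1\}$, consider
$$G_{jk}=2^{-a|j|-b|k|}\Big|\int m\,\psi_j^{(a)}\psi_k^{(b)}\Big|.$$
Fix $k$ and a finer level $|j|=|k|+n$. Boundedly many indices $j$ are exceptional in (iii) or have a breakpoint of $\psi_k$ in the convex hull of their support. For these, $G_{jk}\le C2^{-n/2}$. For the other $O(2^n)$ nonzero entries, the vanishing mean of $\psi_j^{(a)}$ gives $G_{jk}\le C2^{-3n/2}$. Conversely, $\psi_j$ meets boundedly many wavelets on each coarser level. The roles of $j$ and $k$ can be exchanged. Hence the matrix $(2^{||j|-|k||/3}G_{jk})$ has bounded row and column sums, and is bounded on $\ell_{3/2}$ and $\ell_2$.

Let $\mathbf A=\sum_e\mathbf A_e$ be the stiffness matrix in the scaled basis, and put
$$\zeta_e(\lambda)=D_\lambda^{-1}\Big(\sum_{i\in e}4^{|\lambda_i|}\Big)^{1/2},\qquad\text{so that}\quad\sum_e\zeta_e^2\le r.$$
By Fourier expansion of a smooth extension, each $a^e_{ij}$ is a sum of products of univariate functions $m$ as above, with uniformly summable coefficients. For one such product, the entry at $(\lambda,\nu)$ vanishes unless $\lambda=\nu$ outside $e$. In that case
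$$\zeta_e(\lambda)/\zeta_e(\nu)\le\prod_{i\in e}2^{||\lambda_i|-|\nu_i||},$$
and the entry is bounded by
$$\zeta_e(\lambda)\zeta_e(\nu)\prod_{i\in e}G^i_{\lambda_i\nu_i}\le\zeta_e(\lambda)^{2/3}\zeta_e(\nu)^{4/3}\prod_{i\in e}2^{||\lambda_i|-|\nu_i||/3}G^i_{\lambda_i\nu_i},$$
with matrices $G^i$ of the above form. Hölder's inequality now gives
$$|\langle\mathbf Ax,y\rangle|\le C\sum_e\|\zeta_e^{4/3}x\|_{3/2}\|\zeta_e^{2/3}y\|_3\le Cr\|x\|_{3/2}\|y\|_3.$$
In the same way, $\mathbf A$ is bounded on $\ell_2$ uniformly in $d$.

We finish with the perturbation argument of Meyers [14]. By coercivity, there are $\epsilon>0$ and $\vartheta<1$, independent of $d$, such that $\mathrm{Id}-\epsilon\mathbf A$ has norm at most $\vartheta$ on $\ell_2$. By the Riesz–Thorin theorem, its norm on $\ell_q$ is at most $(1+\vartheta)/2$ for $q<2$ close to $2$. The Neumann series for $\mathbf u=\mathbf A^{-1}\mathbf f$ and Stechkin's inequality complete the proof. ∎

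**Remark 3.** We have not determined the best $\alpha_1$. For the Laplacian and $f=\psi_j^{\otimes d}$, Theorem 1(b) shows that the constant grows exponentially as soon as $\alpha>\frac12$. If some $\psi_j$ has an interior kink, then $s(\psi_j)=\frac32$, and this happens already for $\alpha>\frac14$.

**Remark 4.** The lower bounds do not apply to general sums of products. Quadrature in (2) gives the low-rank approximations studied in [5], [10]. Their factors $v_t$ are nearly parallel for small $t$, so they do not belong to a uniformly stable basis, and the diagonal index set is not hierarchical. Theorems 1 and 2 show that a method based on sums of products must leave the framework of Definition 1 to solve $-\Delta u=1$ with polynomially many terms.
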